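\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Preservation of log-concavity and power concavity by the JKO scheme for diffusion on $\R^d$}
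\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat equation preserves log-concavity, and the porous medium equation preserves concavity of the square root of the pressure. We show that both statements already hold for one step of the Jordan--Kinderlehrer--Otto (JKO) scheme on $\R^d$, whatever the step size. For the Boltzmann entropy, log-concavity is preserved whenever the cost is a coercive, lower semicontinuous, convex function of the displacement, minimal at zero. We deduce this from a version of Caffarelli's contraction theorem in which one marginal is left free, proved by entropic regularization. If the cost is also homogeneous of degree $p>1$, then the step for the energy $\frac{1}{m-1}\int\rho^m$ preserves $\frac{m-1}{p}$-concavity, for every $m>d/(d+p)$.
As consequences, the $W_p$ projection ($1<p<\infty$) of the uniform measure on a convex body onto the densities below a given constant is again uniform on a convex body, and two Gaussians with ordered covariances admit a convex optimal adversarially robust classifier, for perturbations in any norm.
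\end{abstract}

\section{Introduction}\label{sec:intro}

Jordan, Kinderlehrer, and Otto~\cite{JKO98} discovered that the heat equation can be solved by repeatedly minimizing a transport cost plus an entropy. In the general form of their scheme, one step sends a probability density $Q$ on $\R^d$ to the probability density which solves
\begin{align}\label{eq:jko}
    \minimize_{\rho}~~~\cT_h(\rho,Q)+\cE_m(\rho)\,,\qquad \cT_h(\rho,Q):=\inf_{\pi\in\Pi(\rho,Q)}\int h(x-y)\dd\pi(x,y)\,.
\end{align}
Here, $\Pi(\rho,Q)$ is the set of couplings, $\cE_1(\rho):=\int\rho\log\rho$, and $\cE_m(\rho):=\frac1{m-1}\int\rho^m$ for $m\ne1$. The purpose of this paper is to prove the following result.

\begin{theorem}[The JKO step preserves concavity]\label{thm:intro}
Let $h:\R^d\to[0,\infty]$ be convex and lower semicontinuous, with $h(0)=0$ and $h(z)\to\infty$ as $|z|\to\infty$. Let $Q$ be a probability density on $\R^d$.
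\begin{enumerate}
    \item If $m=1$ and $Q$ is log-concave, then~\eqref{eq:jko} has a unique solution, and it is log-concave.
    \item Suppose that $h$ is positively homogeneous of degree $p>1$, and let $m>d/(d+p)$, $m\ne1$. If $Q$ is $\frac{m-1}{p}$-concave, then~\eqref{eq:jko} has a unique solution, and it is $\frac{m-1}{p}$-concave.
\end{enumerate}
\end{theorem}

A density $Q$ is called \emph{$s$-concave} if $\{Q>0\}$ is convex and $Q^s/s$ is concave on this set, with $\log Q$ in place of $Q^s/s$ when $s=0$. No smoothness is assumed of $h$ or of $Q$. The step size is contained in $h$, so it is arbitrary. For $h=|\cdot|^p$, the condition on $m$ describes exactly the exponents $m>0$ for which~\eqref{eq:jko} is bounded below.

With $h=|\cdot|^2/(2\tau)$ and $\tau\searrow0$, the scheme approximates $\partial_t\rho=\Delta\rho^m$~\cite{JKO98,Ott01,AGS08}. Other costs lead to doubly nonlinear equations~\cite{Agu05} and to the relativistic heat equation~\cite{MP09}. In continuous time, concavity has a long history. The heat equation preserves log-concavity~\cite{Pre73,BL76}. Daskalopoulos, Hamilton, and Lee~\cite{DHL01} proved that the porous medium equation preserves $\frac{m-1}2$-concavity, and used this to obtain smoothness of the free boundary for all time; see~\cite{LV03,Lee05} for related flows. Theorem~\ref{thm:intro} shows that these two properties belong to the variational problem itself, before any limit is taken.

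Several other estimates are known to survive the JKO discretization, among them BV bounds~\cite{DMSV16}, the $L^1$ contraction principle~\cite{JKT20}, and lower bounds on $\nabla^2\log\rho$~\cite{Lee18}. Concavity is less clear. The step is nonlinear and implicit, so there is no kernel to which Pr\'ekopa's theorem could be applied. Moreover, optimal transport does not respect convexity in general: the Wasserstein geodesic between the uniform measures on two convex bodies can pass through measures with non-convex support~\cite{SW16}.

Our starting point is Caffarelli's contraction theorem~\cite{Caf00}, which bounds the Lipschitz constant of the Brenier map from $\exp(-V)$ to $\exp(-W)$ by $\sqrt{\beta/\alpha}$ when $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$. For a step of the heat equation, the Brenier map from $\rho$ back to $Q$ is $\id+\tau\nabla\log\rho$. Log-concavity of $\rho$ therefore says that this map is a contraction. However, its source is the unknown of the problem. Inserting the a priori bound $\nabla^2\log(1/\rho)\preceq\tau^{-1}I$ into Caffarelli's theorem, as was done for entropic barycenters in~\cite{CEK21}, gives log-concavity when $Q$ is $\alpha$-strongly log-concave and $\tau\alpha\ge1$. This is the closest earlier result that we know, and it does not reach small steps. As far as we are aware, Theorem~\ref{thm:intro} is new even for the quadratic cost.

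To remove the restriction, we turn to the entropic proofs of Caffarelli's theorem by Fathi, Gozlan, and Prod'homme~\cite{FGP20} and by Chewi and Pooladian~\cite{CP23}, which were developed further in~\cite{GS25}. They pass a convexity bound back and forth between the two entropic potentials. We observe in Section~\ref{sec:main} that this loop still closes when one marginal constraint is replaced by an entropy penalty. The return half of the loop is a lemma of~\cite{CP23}, used there for a different purpose, according to which convolution with \emph{any} measure preserves log-smoothness. This is what allows a general convex cost.

For $m\ne1$ we need another argument, given in Section~\ref{sec:power}. We replace the solution by its $s$-concave envelope and transport the envelope injectively to a measure lying below $Q$. Hence taking the envelope adds no mass. The use of envelopes comes from Alvarez, Lasry, and Lions~\cite{ALL97}. The argument is also related to Gozlan's recent proof of Caffarelli's theorem~\cite{Goz26} and its extension by Ruan~\cite{Rua27}, which compare Jacobians along sets where the transport map is a translation. In our setting the displacement varies along these sets, and the exponent $\frac{m-1}p$ is the one for which it varies affinely.

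Finally, Section~\ref{sec:sets} treats a hard constraint on the density and a hard constraint on the displacement. In both cases the conclusion is that an optimal set is convex.

\section{Background}\label{sec:background}

\subsection{Assumptions}

We do not distinguish between an absolutely continuous measure and its density. The letters $c,C$ denote positive constants which may change from line to line. A \emph{convex body} is a compact convex set with non-empty interior.

\begin{assumption}[Admissible costs]
A cost $h:\R^d\to[0,\infty]$ is \emph{admissible} if it is convex and lower semicontinuous, $h(0)=0$, and $h(z)\to\infty$ as $|z|\to\infty$.
\end{assumption}

An admissible cost satisfies $h\ge c\,|\cdot|-C$. If it is also $p$-homogeneous, meaning that $h(tz)=t^ph(z)$ for $t>0$, then $h=N^p/p$, where $N\ge c\,|\cdot|$ is the gauge of the convex set $\{h\le1/p\}$. In particular, $N$ is sublinear.

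For a symmetric matrix $A$, let $a(x):=\frac12\ip{x}{Ax}$. We write $\nabla^2V\preceq A$ if $V:\R^d\to\R$ and $a-V$ is convex. We write $\nabla^2W\succeq A$ if $W:\R^d\to\R\cup\{\infty\}$ and $W-a$ is convex. For $P=\exp(-V)$, possibly of infinite mass, we set $\KL{\rho}{P}:=\int\rho\,(\log\rho+V)$.

\subsection{Power concave densities}\label{sec:sconcave}

We recall some facts due to Borell~\cite{Bor74,Bor75}. Let $s>-1/d$. An $s$-concave probability density $Q$ is bounded. It has compact support if $s>0$, it decays exponentially if $s=0$, and it is $O(|y|^{1/s})$ if $s<0$. Thus, it has a finite $p$-th moment if $s>-1/(d+p)$, which for $s=\frac{m-1}p$ is the condition $m>d/(d+p)$. We always use the upper semicontinuous version of $Q$. If $s>0$, then $Q^s$ is concave on the closed support of $Q$.

\emph{If $s$-concave probability densities converge weakly to a probability density, then the limit is $s$-concave.} Likewise, for continuous $V$, log-concavity of $e^V\rho$ passes to weak limits which have a density. To see this, multiply $e^V\rho$ by the log-concave cutoff $\min\{1,(R-|\cdot|)_+\}$, normalize, and let $R\to\infty$ after taking the limit.

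\subsection{Approximation of the JKO step}

We minimize $F:=\cT_h(\cdot,Q)+\cE$ in one of two settings.
\begin{itemize}
    \item \emph{The entropy case:} $\cE=\KL{\cdot}{e^{-V}}$ with $V\ge0$ continuous, all costs are admissible, and $q:=1$.
    \item \emph{The power case:} $\cE=\cE_m$ with $m>d/(d+p)$ and $m\neq 1$, all costs are admissible and $p$-homogeneous with $p>1$, and $q:=p$.
\end{itemize}
The minimization is over probability densities with finite $q$-th moment. We assume that $Q$ is such a density and that $\cE(Q)<\infty$. Every density of finite cost then has a finite $q$-th moment, so nothing is lost. The following routine lemma is proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:approx}
Let $(\rho_n)$ be probability densities, assumed to be uniformly bounded if $m<1$. Suppose that one of the following holds.
\begin{enumerate}
    \item There are costs $h_n\nearrow h$ with $\limsup_n\{\cT_{h_n}(\rho_n,Q)+\cE(\rho_n)\}\le\inf F$. In particular, this holds if $\rho_n$ minimizes $\cT_{h_n}(\cdot,Q)+\cE$.
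    \item The cost $h$ is Lipschitz (entropy case) or finite (power case), and $\rho_n$ minimizes $\cT_h(\cdot,Q_n)+\cE$, where $Q_n$ is $Q$ conditioned on the centered ball of radius $n$.
\end{enumerate}
Then, $F$ has a unique minimizer, and $\rho_n$ converges weakly to it.
\end{lemma}

\subsection{Convexity tools}

The entropy case rests on two complementary facts. They play the roles that the Brascamp--Lieb and Cram\'er--Rao inequalities play in~\cite{CP23}.

\begin{lemma}\label{lem:key}
The following hold.
\begin{enumerate}
    \item (Pr\'ekopa~\cite{Pre73}) If $k$ is log-concave on $\R^d\times\R^d$, then $x\mapsto\int k(x,y)\dd y$ is log-concave.
    \item (Convolution lemma, cf.~\cite{CP23}) If $\psi:\R^d\to\R$, $\psi+a$ is convex, and $\mu$ is a non-zero positive measure, then $y\mapsto a(y)+\log\int e^{\psi(y+z)}\dd\mu(z)$ is convex.
\end{enumerate}
\end{lemma}

The second statement follows from H\"older's inequality. Indeed, $a(y)-a(y+z)$ is affine in $y$, so $y\mapsto a(y)+\psi(y+z)$ is convex for each $z$.

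In the power case we use the theorem on sums. For a continuous function $u$, let $J^-u(x)$ be the set of pairs $(\nabla\psi(x),\nabla^2\psi(x))$, where $\psi$ is $C^2$ and $u-\psi$ has a local minimum at $x$. Let $\bar J^-u(x)$ be the set of limits of elements of $J^-u(x_n)$ as $x_n\to x$.

\begin{lemma}[{\cite[Theorem 3.2]{CIL92}}]\label{lem:sums}
Let $u_1,\dots,u_k$ be continuous on $\R^d$, and let $\Psi$ be $C^2$ on $(\R^d)^k$. Suppose that $\sum_iu_i(x_i')-\Psi(x_1',\dots,x_k')$ has a local minimum at $\mathbf x=(x_1,\dots,x_k)$. Then, for every $\delta>0$ there are symmetric matrices $X_i$ such that $(\nabla_i\Psi(\mathbf x),X_i)\in\bar J^-u_i(x_i)$ and
\[
    \operatorname{diag}(X_1,\dots,X_k)\succeq\nabla^2\Psi(\mathbf x)-\delta\,(\nabla^2\Psi(\mathbf x))^2\,.
\]
\end{lemma}

\section{Main theorem for the entropy}\label{sec:main}

The hypothesis below is the one in Caffarelli's theorem, but $P$ now enters as a reference measure rather than as a marginal. The choice $V=0$, $A=0$ gives the first part of Theorem~\ref{thm:intro}.

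\begin{theorem}\label{thm:main}
Let $h$ be admissible. Let $P=\exp(-V)$ with $V$ bounded below, and let $Q=\exp(-W)$ be a probability density. Suppose that, for some matrix $A\succeq0$,
\[
    \nabla^2V\preceq A\qquad\text{and}\qquad\nabla^2W\succeq A\,.
\]
Then, $\cT_h(\cdot,Q)+\KL{\cdot}{P}$ has a unique minimizer $\rho$ among probability densities, and $\mathrm d\rho/\mathrm dP$ is log-concave.
\end{theorem}

Adding a constant to $V$, we may assume that $V\ge0$. Note that $\KL{Q}{P}<\infty$, because $Q$ is log-concave and $V$ grows at most quadratically.

We first treat an entropically regularized step, of the kind introduced in~\cite{Pey15}. For $\eps>0$ and a probability measure $\pi$ of finite cost, with first marginal $\pi_X$ and second marginal $Q$, let
\[
    F_\eps(\pi):=\int h(x-y)\dd\pi(x,y)+\KL{\pi_X}{P}+\eps\,\KL{\pi}{P\otimes Q}\,.
\]

\begin{proposition}\label{prop:entropic}
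In the setting of Theorem~\ref{thm:main}, suppose in addition that $Q$ has compact support $K$, that $h$ is finite, and that $h(x-y)/h(x)\to1$ as $|x|\to\infty$, uniformly over $y\in K$. Then, for every $\eps>0$, $F_\eps$ has a unique minimizer $\pi_\eps$. Its first marginal is $\rho_\eps=e^{-f_\eps}P$ with $f_\eps$ convex.
\end{proposition}

The growth condition holds for all Lipschitz admissible costs and for all powers $|\cdot|^p$, $p\ge1$.

\begin{proof}
For $g\in C(K)$, define
\begin{align*}
    f(x)&:=-\frac{\eps}{1+\eps}\log\int e^{(g(y)-h(x-y))/\eps}\dd Q(y)&&(x\in\R^d)\,,\\
    \mathcal Sg(y)&:=-\eps\log\int e^{(f(x)-h(x-y))/\eps}\dd P(x)&&(y\in K)\,.
\end{align*}
By the growth condition, $f(x)/h(x)\to1/(1+\eps)$ as $|x|\to\infty$. Hence $f(x)-h(x-y)\le C-c\,h(x)$ for all $y\in K$, and $\mathcal Sg\in C(K)$ by dominated convergence. In the supremum norm, $g\mapsto f$ is $(1+\eps)^{-1}$-Lipschitz and $f\mapsto\mathcal Sg$ is $1$-Lipschitz. Thus $\mathcal S$ is a strict contraction of $C(K)$, as is usual for unbalanced Sinkhorn iterations~\cite{CPSV18}.

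Let $\mathcal C$ be the set of $g\in C(K)$ for which $e^{g/\eps}Q$ is log-concave. It is closed and contains $0$. We claim that $\mathcal S(\mathcal C)\subseteq\mathcal C$. If $g\in\mathcal C$, then $e^{(g(y)-h(x-y))/\eps}\,Q(y)$ is log-concave in $(x,y)$, so $f$ is convex by the first part of Lemma~\ref{lem:key}. Consequently, $\psi+a$ is convex for $\psi:=f/\eps-V$. By the second part of Lemma~\ref{lem:key},
\[
    a(y)-\eps^{-1}\mathcal Sg(y)=a(y)+\log\int e^{\psi(y+z)}\,e^{-h(z)/\eps}\dd z
\]
is convex on $K$. Adding the convex function $W-a$ shows that $W-\eps^{-1}\mathcal Sg$ is convex, which is the claim.

The fixed point $g_\eps$ of $\mathcal S$ therefore lies in $\mathcal C$, and the corresponding function $f_\eps$ is convex. The two defining equations say that
\[
    \pi_\eps(\mathrm dx,\mathrm dy):=e^{(f_\eps(x)+g_\eps(y)-h(x-y))/\eps}\,P(\mathrm dx)\,Q(\mathrm dy)
\]
has marginals $\rho_\eps=e^{-f_\eps}P$ and $Q$. It has finite cost by the bound above. For any competitor $\pi$, the function $f_\eps$ is $\pi_X$-integrable, and
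\[
    F_\eps(\pi)=\int g_\eps\dd Q+\KL{\pi_X}{\rho_\eps}+\eps\,\KL{\pi}{\pi_\eps}\,.
\]
Hence $\pi_\eps$ is the unique minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Removing the regularization.}
Suppose first that $h$ is Lipschitz and that $Q$ has compact support. Let $\rho'$ satisfy $F(\rho')<\infty$, and let $(X,Y)$ be an optimal coupling of $\rho'$ and $Q$. Let $Z$ be independent of $(X,Y)$ and uniform on the unit ball. For $0<\delta<1$, denote by $\pi^\delta$ the law of $(X+\delta Z,Y)$.

Convolution does not increase $\cE_1$. Jensen's inequality for $a-V$ gives $\E V(X+\delta Z)\le\E V(X)+C\delta^2$. The conditional density of $X+\delta Z$ given $Y$ is at most $C\delta^{-d}$, so $\KL{\pi^\delta}{P\otimes Q}<\infty$. Therefore,
\[
    \limsup_{\eps\searrow0}F_\eps(\pi_\eps)\le\limsup_{\eps\searrow0}F_\eps(\pi^\delta)\le F(\rho')+C\delta\,.
\]
It follows that the left side is at most $\inf F$.

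In the other direction, the measure $e^{-h(x-y)}\,P\otimes Q$ has mass at most $\int e^{-h}<\infty$. Jensen's inequality then gives $\KL{\pi}{P\otimes Q}\ge-\int h(x-y)\dd\pi-C$, so that
\[
    F_\eps(\pi_\eps)\ge\cT_{(1-\eps)h}(\rho_\eps,Q)+\KL{\rho_\eps}{P}-C\eps\qquad(0<\eps<1)\,.
\]
By the first part of Lemma~\ref{lem:approx}, $F$ has a unique minimizer $\rho$, and $\rho_\eps\to\rho$ weakly as $\eps\searrow0$. Since $e^V\rho_\eps$ is log-concave, so is $e^V\rho$ (Section~\ref{sec:sconcave}).

\textbf{The general case.}
Conditioning $Q$ on a ball preserves the assumption $\nabla^2W\succeq A$. The second part of Lemma~\ref{lem:approx} thus removes the assumption of compact support. Finally, an admissible cost $h$ is the increasing limit of the Lipschitz admissible costs $h_n(z):=\inf_v\{h(v)+n\,|z-v|\}$. The first part of Lemma~\ref{lem:approx} completes the proof.
\end{proof}

For the quadratic cost, the theorem has a sharp quantitative form.

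\begin{corollary}\label{cor:quadratic}
Let $h=|\cdot|^2/(2\tau)$, let $V$ be bounded below, and suppose that $\nabla^2V\preceq\beta I$ and $\nabla^2W\succeq\alpha I$, where $0\le\beta\le\alpha$. Let $L\in(0,1]$ solve
\[
    \tau\alpha L^2+L=1+\tau\beta\,.
\]
Then, the minimizer in Theorem~\ref{thm:main} is $\rho=\exp(-V-f)$ with $\nabla^2f\succeq\frac{1-L}\tau\,I$, and the Brenier map from $\rho$ to $Q$ is $L$-Lipschitz.
\end{corollary}

\begin{proof}
We have
\[
    |x-y|^2=L\,|x-y/L|^2+(1-L)\,|x|^2+(1-1/L)\,|y|^2\,.
\]
Hence $\rho$ is also the minimizer for the cost $Lh$, the potential $V+\frac{1-L}{2\tau}\,|\cdot|^2$, and the image of $Q$ under $y\mapsto y/L$. Since $\beta+\frac{1-L}\tau=\alpha L^2$, Theorem~\ref{thm:main} applies to this problem with $A=\alpha L^2I$. This gives the bound on $f$.

Let $\nabla\phi$ be the Brenier map from $\rho$ to $Q$. The Euler--Lagrange equation of~\cite{JKO98} reads $\nabla\phi=\id-\tau\nabla f$ almost everywhere in the interior of the support of $\rho$. On this convex set, $0\preceq\nabla^2\phi\preceq LI$ follows.
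\end{proof}

\begin{remark}
If $V=\beta\,|\cdot|^2/2$ and $Q=\mathcal N(0,\alpha^{-1}I)$, then in the rescaled problem the reference measure is proportional to the target. Thus $\rho=\mathcal N(0,(\alpha L^2)^{-1}I)$, and both bounds are attained for every $\tau$. For $\alpha>0$, we have $L\to\sqrt{\beta/\alpha}$ as $\tau\to\infty$, which is Caffarelli's constant.
\end{remark}

\begin{remark}
If $P$ is the standard Gaussian and $Q$ is $1$-strongly log-concave, the corollary can be iterated. Every JKO iterate is $1$-strongly log-concave, and its Brenier map onto the previous iterate is a contraction. This is a discrete-time counterpart of the construction of Kim and Milman~\cite{KM12}.
\end{remark}

\section{A generalization to power energies}\label{sec:power}

We now prove the second part of Theorem~\ref{thm:intro}. Put
\[
    s:=\frac{m-1}p\,,\qquad\sigma:=\sgn(m-1)\,.
\]
After multiplying $h$ by a constant, we may take the energy to be $\frac\sigma m\int\rho^m$. Until the last step of the proof, we work under the following assumption.

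\begin{assumption}[Regular data]\label{ass:regular}
The $s$-concave density $Q$ has compact support $K$. The admissible $p$-homogeneous cost $h=N^p/p$ is finite, and it is smooth with positive definite Hessian away from the origin.
\end{assumption}

In this case, $\nabla h$ is a homeomorphism of $\R^d$. Its inverse $\nabla h^*$, where $h^*$ is the convex conjugate, is homogeneous of degree $1/(p-1)$ and smooth away from the origin. The optimality conditions take the usual form; we include a proof in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{ass:regular}, there is an upper semicontinuous $g:K\to[-\infty,\infty)$, with $\max g<0$ if $m<1$, such that
\begin{align}\label{eq:f}
    f(x):=\min_{y\in K}\,\{h(x-y)-g(y)\}
\end{align}
is finite and locally Lipschitz, and the following hold.
\begin{enumerate}
    \item The solution of the JKO step is $\rho=(-f)_+^{1/(m-1)}$ if $m>1$, and $\rho=f^{1/(m-1)}$ if $m<1$.
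    \item For almost every $x$, the minimizer in~\eqref{eq:f} is unique. If it is denoted by $T(x)$, then $T_\sharp\rho=Q$.
\end{enumerate}
\end{lemma}

We will often use the following observation. Suppose that a differentiable function $\phi$ touches $f$ from below at $x$, and let $y$ be any minimizer in~\eqref{eq:f} at $x$. Then, $\phi$ also touches $h(\cdot-y)-g(y)$ from below at $x$, and so
\begin{align}\label{eq:touch}
    y=x-\nabla h^*(\nabla\phi(x))\,.
\end{align}

Define the continuous function $u$ by
\[
    f=\Lambda(u)\,,\qquad\Lambda(t):=\sgn(t)\,|t|^p/p\,.
\]
On the open set $\Omega:=\{\rho>0\}$, we have $-\sigma u=|u|=p^{1/p}\rho^s$. Our goal is therefore to show that $\Omega$ is convex and that $u$ is convex on $\Omega$. By homogeneity, the transport map on $\Omega$ is
\[
    T=\id-|u|\,\nabla h^*(\nabla u)\,.
\]
It is thus affine along any segment of $\Omega$ on which $\nabla u$ is constant.

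For $\xi\ne0$ and a symmetric matrix $Y$, write
\[
    H_\xi:=\nabla^2h^*(\xi)\,,\qquad M_\xi:=H_\xi^{-1}+\sigma\,(p-1)\,\xi\xi^{\mathsf T}\,,\qquad\Delta_\xi(Y):=\det H_\xi\,\det(M_\xi-Y)\,.
\]
Euler's identity gives $\nabla h^*(\xi)=(p-1)\,H_\xi\,\xi$. Hence, if a function $\psi$ has value $-\sigma w$ with $w>0$, gradient $\xi\ne0$, and Hessian $X$ at some point, then at that point
\begin{align}\label{eq:jacobian}
    \nabla\bigl(\id-|\psi|\,\nabla h^*(\nabla\psi)\bigr)=I+\sigma\,\nabla h^*(\xi)\,\xi^{\mathsf T}-wH_\xi X=H_\xi\,(M_\xi-wX)\,.
\end{align}
The determinant of this matrix is $\Delta_\xi(wX)$.

The next lemma is one half of the Monge--Amp\`ere equation, in the viscosity sense. We need it at every point, because the points at which $u$ meets its convex envelope may form a null set.

\begin{lemma}\label{lem:viscosity}
Let $x\in\Omega$ and $w:=|u(x)|$.
\begin{enumerate}
    \item If $(\xi,X)\in\bar J^-u(x)$ and $\xi\ne0$, then
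    \[
        M_\xi-wX\succeq0\qquad\text{and}\qquad\rho(x)\le Q\bigl(x-w\,\nabla h^*(\xi)\bigr)\,\Delta_\xi(wX)\,.
    \]
    \item If $x$ is a global minimizer of $u$, then $\rho(x)\le Q(x)$. In particular, $\max\rho\le\max Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\phi$ and $S:=\id-\nabla h^*\circ\nabla\phi$ are $C^1$ near $x$, and that $f-\phi$ has a strict local minimum at $x$, with value $0$. We claim that
\begin{align}\label{eq:local}
    \rho(x)\le Q(S(x))\,|\det\nabla S(x)|\,.
\end{align}
Take a small closed ball $U$ centered at $x$, and let $E_\delta:=U\cap\{f-\phi<\delta\}$. For small $\delta>0$, this is an open neighborhood of $x$, and it shrinks to $x$ as $\delta\searrow0$. Let $x_1\in E_\delta$ be a point where $y:=T(x_1)$ is defined. The function $h(\cdot-y)-g(y)-\phi$ is at least $f-\phi$, and it is less than $\delta$ at $x_1$. Its minimum over $U$ is therefore attained at some $x_2\in E_\delta$. Its gradient vanishes there, which means that $y=S(x_2)$. Thus $T(E_\delta)\subseteq S(E_\delta)$, and
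\[
    \int_{E_\delta}\rho\le\int_{S(E_\delta)}Q\le\int_{E_\delta}(Q\circ S)\,|\det\nabla S|\,.
\]
Divide by $\vol(E_\delta)$ and let $\delta\searrow0$. Since $\rho$ is continuous and $Q$ is upper semicontinuous, we obtain~\eqref{eq:local}.

For the first statement, the same continuity properties allow us to assume that $(\xi,X)\in J^-u(x)$. Choose a $C^2$ function $\psi$ with these derivatives which touches $u$ from below at $x$. Subtracting $|\cdot-x|^4$ makes the contact strict. Let $\phi:=\Lambda(\psi)$. By~\eqref{eq:touch}, $\phi$ touches $h(\cdot-y)-g(y)$ from below at $x$, where $y=x-w\,\nabla h^*(\xi)$. Comparing Hessians,
\[
    w^{p-1}X-\sigma\,(p-1)\,w^{p-2}\,\xi\xi^{\mathsf T}=\nabla^2\phi(x)\preceq\nabla^2h(x-y)=w^{p-2}H_\xi^{-1}\,.
\]
This says that $M_\xi-wX\succeq0$. The bound on $\rho(x)$ now follows from~\eqref{eq:jacobian} and~\eqref{eq:local}.

For the second statement, take $\phi(x'):=f(x)-\eta^{p-1}h(x-x')$ with $\eta>0$. Then, $S(x')=x+(1+\eta)\,(x'-x)$, so~\eqref{eq:local} gives $\rho(x)\le(1+\eta)^d\,Q(x)$. Let $\eta\searrow0$. Since $f$ tends to infinity at infinity, it has a global minimizer, and $\rho$ is largest there.
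\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}, second part]
We begin under Assumption~\ref{ass:regular}.

\textbf{The envelope.}
Let $\Gamma$ be the compact set $\{u\le0\}$ if $m>1$, and let $\Gamma:=\R^d$ if $m<1$. Let $\tilde\Omega\supseteq\Omega$ be the interior of the convex hull of $\Gamma$. On $\tilde\Omega$, the convex envelope of $u|_\Gamma$ is
\begin{align}\label{eq:envelope}
    \tilde u(x):=\inf\Bigl\{\sum_{i=0}^d\lambda_iu(x_i)\;:\;x_i\in\Gamma\,,\ \lambda_i\ge0\,,\ \sum_{i=0}^d\lambda_i=1\,,\ \sum_{i=0}^d\lambda_ix_i=x\Bigr\}\,.
\end{align}
If $m>1$, then $\tilde u$ is convex, non-positive, and negative on $\Omega$, so it is negative on all of $\tilde\Omega$. If $m<1$, then $\tilde u\ge\min u>0$. Define $\tilde\rho$ by $|\tilde u|=p^{1/p}\tilde\rho^s$ on $\tilde\Omega$, and $\tilde\rho:=0$ elsewhere. In both cases, $\tilde\rho$ is $s$-concave and $\tilde\rho\ge\rho$. It therefore suffices to prove that
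\begin{align}\label{eq:mass}
    \int\tilde\rho\le1\,.
\end{align}

By Alexandrov's theorem~\cite[Theorem 14.25]{Vil09}, there is a set $G\subseteq\tilde\Omega$ of full measure on which $\tilde u$ has a second-order expansion and $\nabla\tilde u$ has the corresponding first-order expansion. On $G$, define $\tilde T:=\id-|\tilde u|\,\nabla h^*(\nabla\tilde u)$. For the next three steps, fix $x\in G$ and write
\[
    w:=|\tilde u(x)|\,,\quad\xi:=\nabla\tilde u(x)\,,\quad X:=\nabla^2\tilde u(x)\,,\quad z:=\nabla h^*(\xi)\,,\quad y:=\tilde T(x)=x-wz\,.
\]

\textbf{Contact points.}
Let $\ell$ be the affine function tangent to $\tilde u$ at $x$, so that $u\ge\ell$ on $\Gamma$. Call $x'\in\Gamma$ a \emph{contact point} if $u(x')=\ell(x')$. At such a point, $f$ is touched from below by $\Lambda(\ell)$ if $m<1$, and by $\min\{\Lambda(\ell),0\}$ if $m>1$. As $p>1$, these functions are $C^1$, with gradient $|u(x')|^{p-1}\xi$ at $x'$. By~\eqref{eq:touch},
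\begin{align}\label{eq:contact}
    x'-|u(x')|\,z\text{ belongs to $K$ and is the minimizer in~\eqref{eq:f} at $x'$.}
\end{align}
This includes the case $u(x')=0$, in which $x'$ may lie on the free boundary.

We check that the infimum~\eqref{eq:envelope} is attained. This is clear if $m>1$, since $\Gamma$ is compact. If $m<1$, take a minimizing sequence $(\lambda_i^n,x_i^n)$ with $\lambda_0^n\ge1/(d+1)$. It satisfies
\begin{align}\label{eq:gap}
    \sum_i\lambda_i^n\,(u-\ell)(x_i^n)\to0\,.
\end{align}
Since $g<0$, \eqref{eq:f} gives $u\ge N-C$. As $u$ is positive, $(x_0^n)$ is bounded, so it accumulates at a contact point $x'$. By~\eqref{eq:contact} and $g<0$, we have $u(x')^p/p=f(x')>u(x')^p\,h(z)$, that is, $h(z)<1/p$. Whenever $N(e)=1$, Young's inequality now gives
\[
    \ip{\xi}{e}\le h(e)+h^*(\xi)=\frac1p+(p-1)\,h(z)<1\,.
\]
It follows that $u-\ell\ge c\,|\cdot|-C$. Along a subsequence, each $\lambda_i^n$ converges, and each $x_i^n$ either converges or escapes to infinity. In the second case, \eqref{eq:gap} forces $\lambda_i^n\,(1+|x_i^n|)\to0$, and the term can be dropped. This proves attainment.

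Hence $x=\sum_i\lambda_ix_i$ for some contact points $x_i$ and positive weights $\lambda_i$ which sum to $1$. Put $w_i:=|u(x_i)|$ and $y_i:=x_i-w_iz\in K$. Then,
\[
    w=\sum_i\lambda_iw_i\,,\qquad y=\sum_i\lambda_iy_i\,.
\]

\textbf{The Jacobian inequality.}
We claim that
\begin{align}\label{eq:subsolution}
    \tilde\rho(x)\le Q(y)\,j(x)\,,\qquad\text{where}\qquad j(x):=\begin{cases}\Delta_\xi(wX)&\text{if }\xi\ne0\,,\\1&\text{if }\xi=0\,.\end{cases}
\end{align}
If $\xi=0$, then $y=x$ and each $x_i$ is a global minimizer of $u$. Lemma~\ref{lem:viscosity} gives $Q(x_i)\ge\rho(x_i)=\tilde\rho(x)$. The superlevel sets of $Q$ are convex, so $Q(x)\ge\tilde\rho(x)$.

Suppose that $\xi\ne0$. Let $\cI:=\{i:w_i>0\}$, so that $x_i\in\Omega$ for $i\in\cI$. Given $\eta>0$, the quadratic function $\psi$ with value $\tilde u(x)$, gradient $\xi$, and Hessian $X-\eta I$ at $x$ lies below $\tilde u$ near $x$. By~\eqref{eq:envelope}, the function
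\[
    (x_i')_{i\in\cI}\mapsto\sum_{i\in\cI}\lambda_iu(x_i')-\psi\Bigl(\sum_{i\in\cI}\lambda_ix_i'+\sum_{i\notin\cI}\lambda_ix_i\Bigr)
\]
has a local minimum at $(x_i)_{i\in\cI}$. The Hessian of the subtracted term is $\mathsf L^{\mathsf T}(X-\eta I)\,\mathsf L$, where $\mathsf L(v_i)_{i\in\cI}:=\sum_{i\in\cI}\lambda_iv_i$. Its square is $(\sum_{i\in\cI}\lambda_i^2)\,\mathsf L^{\mathsf T}(X-\eta I)^2\,\mathsf L$. Apply Lemma~\ref{lem:sums} to the functions $\lambda_iu$, with $\delta$ small. We obtain $(\xi,X_i)\in\bar J^-u(x_i)$ such that, for all vectors $v_i$,
\[
    \sum_{i\in\cI}\lambda_i\,\ip{v_i}{X_iv_i}\ge\ip{v}{(X-2\eta I)\,v}\,,\qquad v=\sum_{i\in\cI}\lambda_iv_i\,.
\]
Given $v\in\R^d$, we choose $v_i:=(w_i/w)\,v$. This yields
\[
    \sum_{i\in\cI}\mu_i\,w_iX_i\succeq w\,(X-2\eta I)\,,\qquad\mu_i:=\frac{\lambda_iw_i}w=\lambda_i\,\frac{\rho(x_i)^s}{\tilde\rho(x)^s}\,,\qquad\sum_{i\in\cI}\mu_i=1\,.
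\]
By Lemma~\ref{lem:viscosity}, for $i\in\cI$ we have $M_\xi-w_iX_i\succeq0$, $Q(y_i)>0$, and $\Delta_\xi(w_iX_i)\ge\rho(x_i)/Q(y_i)$. The function $\det^{1/d}$ is concave and increasing on positive semidefinite matrices. Also, the power mean of order $1/d$ dominates the one of order $-s$, because $-s<1/d$. Therefore,
\begin{align*}
    \Delta_\xi\bigl(w\,(X-2\eta I)\bigr)
    &\ge\Bigl[\sum_{i\in\cI}\mu_i\,\Bigl(\frac{\rho(x_i)}{Q(y_i)}\Bigr)^{1/d}\Bigr]^d
    \ge\Bigl[\sum_{i\in\cI}\mu_i\,\Bigl(\frac{\rho(x_i)}{Q(y_i)}\Bigr)^{-s}\Bigr]^{-1/s}\\
    &=\tilde\rho(x)\,\Bigl[\sum_{i\in\cI}\lambda_i\,Q(y_i)^s\Bigr]^{-1/s}
    \ge\frac{\tilde\rho(x)}{Q(y)}\,.
\end{align*}
The last inequality is the $s$-concavity of $Q$. Indices outside $\cI$ occur only if $s>0$, and they may be omitted because $y_i\in K$ and $Q^s$ is concave and non-negative on $K$. Letting $\eta\searrow0$ proves~\eqref{eq:subsolution}.

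\textbf{The supporting inequality.}
Let $\tilde f:=\Lambda(\tilde u)$. We claim that
\begin{align}\label{eq:support}
    \tilde f(x')\le\tilde f(x)+h(x'-y)-h(x-y)\qquad\text{for all }x'\in\tilde\Omega\,.
\end{align}
Write $x'=y+w\zeta$ and put $x_i':=y_i+w_i\zeta$, so that $x'=\sum_i\lambda_ix_i'$. Define $\kappa\in\R$ by $\Lambda(\kappa)=h(\zeta)-h(z)-\sigma/p$. Using~\eqref{eq:contact} and $f(x_i)=-\sigma w_i^p/p$,
\[
    f(x_i')\le f(x_i)+h(w_i\zeta)-h(w_iz)=w_i^p\,\Lambda(\kappa)\,,
\]
that is, $u(x_i')\le w_i\kappa$. If $m<1$ or $\kappa\le0$, then every $x_i'$ lies in $\Gamma$, and~\eqref{eq:envelope} gives $\tilde u(x')\le w\kappa$. In the remaining case, the same inequality holds because $\tilde u<0$. Applying $\Lambda$ to it gives~\eqref{eq:support}.

\textbf{Comparing the masses.}
For each integer $n$ large enough, the function
\[
    y\mapsto\inf\{h(x'-y)-\tilde f(x')\;:\;x'\in\tilde\Omega\,,\ |x'|\le n\}
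\]
is finite and locally Lipschitz. If $x\in G$, $|x|\le n$, and $y=\tilde T(x)$, then the infimum is attained at $x$ by~\eqref{eq:support}. If the function is differentiable at $y$, its gradient there is $-\nabla h(x-y)$, and this determines $x$. By Rademacher's theorem, almost every $y$ therefore has at most one preimage under $\tilde T$.

On $G\cap\{\nabla\tilde u=0\}$, the map $\tilde T$ is the identity. On the rest of $G$, it is approximately differentiable with Jacobian determinant $j$, by~\eqref{eq:jacobian}. Combining~\eqref{eq:subsolution} with the area formula for approximately differentiable maps~\cite[3.1.8 and 3.2.5]{Fed69},
\[
    \int\tilde\rho\le\int_G(Q\circ\tilde T)\,|j|=\int Q(y)\,\#\tilde T^{-1}(y)\dd y\le1\,.
\]
This is~\eqref{eq:mass}. Hence $\rho=\tilde\rho$ almost everywhere, and $\rho$ is $s$-concave.

\textbf{The general case.}
Conditioning on a ball preserves $s$-concavity. By the second part of Lemma~\ref{lem:approx}, we may thus drop the assumption that $Q$ has compact support. The required uniform bound is $\|\rho\|_\infty\le\|Q\|_\infty$, from Lemma~\ref{lem:viscosity}, and it persists in the limit.

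Now let $h=N^p/p$ be any admissible $p$-homogeneous cost. The finite gauges $N_n(z):=\inf_v\{N(v)+n\,|z-v|\}$ are positive away from the origin and increase to $N$. Every convex body is a Hausdorff limit of smooth bodies with positive curvature~\cite[Section 3.4]{Sch14}. We can therefore choose costs $h_n$ as in Assumption~\ref{ass:regular} with
\[
    (1-2^{-n})\,N_n^p/p\le h_n\le(1-2^{-n-1})\,N_n^p/p\,.
\]
Then $h_n\nearrow h$. The first part of Lemma~\ref{lem:approx} and the closure property of Section~\ref{sec:sconcave} finish the proof.
\end{proof}

\begin{remark}
The exponent cannot be changed in general. Let $p=2$ and $m>1$. The scheme converges to the porous medium equation as $\tau\searrow0$~\cite{AGS08}, so Theorem~\ref{thm:intro} recovers the preservation of root concavity of the pressure from~\cite{DHL01}. Chau and Weinkove~\cite{CW24} showed that this equation does not in general preserve $\theta$-concavity of the pressure $\rho^{m-1}$ for any $\theta\in[0,1]\setminus\{1/2\}$. By the same convergence, the JKO step cannot preserve any of these either.
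\end{remark}

\begin{remark}
For $h=|\cdot|^2/(2\tau)$, Theorem~\ref{thm:intro} remains true if a confinement $\frac12\int\ip{x}{Ax}\dd\rho(x)$ with $A\succeq0$ is added to~\eqref{eq:jko}. Indeed, completing the square replaces $h(z)$ by $\frac12\ip{z}{(A+\tau^{-1}I)\,z}$, and $Q$ by its image under $(I+\tau A)^{-1}$.
\end{remark}

\section{Hard constraints and convex sets}\label{sec:sets}

As $m\to\infty$, the energy turns into an upper bound on the density. The resulting projection is the basic operation in models of congested motion~\cite{MRS10,DMSV16}.

\begin{corollary}\label{cor:projection}
Let $Q$ be uniform on a convex body $K$, let $v>\vol(K)$, and let $1<p<\infty$. Then, $W_p(\cdot,Q)$ has a unique minimizer among probability densities bounded by $1/v$, and it is uniform on a convex body of volume $v$.
\end{corollary}

\begin{proof}
Let $\omega$ be the infimum of $W_p^p(\cdot,Q)$ under the constraint. For $m>1$, let $\rho_m$ minimize $W_p^p(\rho,Q)+\frac1m\int(v\rho)^m$. Since $Q$ is $s$-concave for every $s$, Theorem~\ref{thm:intro} shows that $\rho_m$ is $\frac{m-1}p$-concave. Comparison with densities satisfying the constraint gives
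\[
    W_p^p(\rho_m,Q)+\frac1m\int(v\rho_m)^m\le\omega+\frac vm\,.
\]
Thus $(\rho_m)$ is tight and $\limsup_{m\to\infty}\|v\rho_m\|_{L^m}\le1$. Let $\rho$ be a weak limit point as $m\to\infty$. By H\"older's inequality, $\rho(O)\le\vol(O)/v$ for every bounded open set $O$. Hence $\rho$ satisfies the constraint, and it is a minimizer. It is $s$-concave for every $s>0$, so it is uniform on a convex body.

We have $\omega>0$, because $Q$ violates the constraint. If the constant value of $\rho$ were less than $1/v$, then $(1-t)\,\rho+tQ$ would satisfy the constraint for small $t>0$ and have cost at most $(1-t)\,\omega$. So the body has volume $v$.

Finally, given two minimizers, the average of their optimal plans is optimal for its own marginals. Since $Q$ has a density, this average is induced by a map defined on $K$~\cite{GM96}. The two plans therefore coincide.
\end{proof}

Next, take $h=0$ on a convex body $B$ and $h=\infty$ elsewhere. The JKO step then produces a least favorable distribution in the sense of robust testing~\cite{HS73}, and the level sets of its likelihood ratio solve a problem about sets.

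\begin{corollary}\label{cor:sets}
Let $P$ and $Q$ be as in Theorem~\ref{thm:main}, let $B$ be a convex body containing the origin, and let $t>0$. Then, the supremum of
\[
    Q(E)-t\,P(E+B)
\]
over all Borel sets $E$ is attained at a closed convex set, which may be empty.
\end{corollary}

\begin{proof}
Let $\rho=rP$ be the minimizer in Theorem~\ref{thm:main} for the cost just described, so that $r$ is log-concave. Let $\pi\in\Pi(\rho,Q)$ be concentrated on $\{x-y\in B\}$. For every Borel set $E$ we have $Q(E)\le\rho(E+B)$, whence
\[
    Q(E)-t\,P(E+B)\le\int(r-t)_+\dd P=\rho(O)-t\,P(O)\,,
\]
where $O$ is the interior of the convex set $\{r>t\}$. The set $E_t:=\{y:y+B\subseteq\overline O\}$ is closed and convex, and $P(E_t+B)\le P(O)$. It remains to prove that $Q(E_t)\ge\rho(O)$. For this, it suffices to show that $\pi(x\in O,\,y\notin E_t)=0$.

Suppose otherwise. If $y\notin E_t$, then $y+B$ contains a ball with rational center and radius which is disjoint from $\overline O$. Hence, for one such ball $U$ and some $n$, the restriction $\pi'$ of $\pi$ to $\{x\in O,\,|x|\le n,\,U\subseteq y+B\}$ has mass $b>0$. Let $\rho'$ and $Q'$ be the marginals of $\pi'$, and let $\nu$ be the uniform probability measure on $U$. For $0\le\delta\le1$, the plan $\pi+\delta\,(\nu\otimes Q'-\pi')$ has cost zero and marginals $\rho+\delta\,(b\nu-\rho')$ and $Q$. By convexity and monotone convergence,
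\[
    \frac{\mathrm d}{\mathrm d\delta}\Big|_{\delta=0^+}\KL{\rho+\delta\,(b\nu-\rho')}{P}=b\int\log r\dd\nu-\int\log r\dd\rho'\,.
\]
This is negative, possibly $-\infty$, because $r\le t$ almost everywhere on $U$ and $r>t$ on $O$. This contradicts the minimality of $\rho$.
\end{proof}

We give two applications of Corollary~\ref{cor:sets}.

\paragraph{Robust classification.}
Let $P$ and $Q$ be probability measures as in Theorem~\ref{thm:main}, representing two classes with prior weights $1-\theta$ and $\theta\in(0,1)$. An adversary may move each observation by any vector in a closed centered ball $B_0$ of some norm. The classifier which answers $Q$ on a Borel set $R$ has risk
\[
    \theta\,\bigl(1-Q(E)\bigr)+(1-\theta)\,P(R+B_0)\,,\qquad E:=\{y:y+B_0\subseteq R\}\,.
\]
Here $E$ is Lebesgue measurable, so we may replace it by a Borel subset of the same measure, and $R+B_0\supseteq E+2B_0$. Let $E_t$ be the set in Corollary~\ref{cor:sets} for $B=2B_0$ and $t=(1-\theta)/\theta$. The risk of every $R$ is then at least $\theta\,(1-Q(E_t))+(1-\theta)\,P(E_t+2B_0)$, and $R=E_t+B_0$ achieves this value. Thus \emph{the adversarial risk is minimized by a convex region}. This applies to $P=\mathcal N(m_P,\Sigma_P)$ and $Q=\mathcal N(m_Q,\Sigma_Q)$ whenever $0\prec\Sigma_Q\preceq\Sigma_P$. For equal covariances and equal weights, half-spaces were shown to be optimal in~\cite{BCM19}.

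\paragraph{Sumsets.}
For convex bodies $K$ and $B$, consider the magnification ratio
\[
    \mu:=\inf\Bigl\{\frac{\vol(E+B)}{\vol(E)}\;:\;E\subseteq K\text{ Borel}\,,\ \vol(E)>0\Bigr\}\,,
\]
whose discrete analogue underlies the Pl\"unnecke inequalities~\cite{Pet12}. \emph{This infimum is attained at a convex body.} Indeed, translate $B$ so that it contains the origin, and apply Corollary~\ref{cor:sets} with $V=0$ and $Q$ uniform on $K$. For every $\mu'>\mu$ we obtain, after intersecting with $K$, a convex body $E\subseteq K$ with $\vol(B)\le\vol(E+B)<\mu'\vol(E)$. Blaschke's selection theorem gives a minimizer as $\mu'\searrow\mu$. The infinitesimal version, in which $B$ shrinks to a point, is the existence of a convex Cheeger set in a convex body. There too, the optimal sets are found as level sets of the solution to a convex problem~\cite{ACC05,AC09}.

\section{Discussion}

We have shown that on $\R^d$, one JKO step preserves log-concavity for the entropy with any admissible cost, and $\frac{m-1}p$-concavity for power energies with admissible $p$-homogeneous costs. Neither proof uses regularity theory for the Monge--Amp\`ere equation.

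Some cases remain outside our results. For $m\ne1$, we do not treat $p=1$ or costs which are not homogeneous. The hypothesis of Theorem~\ref{thm:main} need not pass to the next iterate when $V$ is not quadratic, which is consistent with the rigidity found in continuous time by Kolesnikov~\cite{Kol01}. Finally, we do not know whether the region on which the constraint in Corollary~\ref{cor:projection} is active remains convex when $Q$ is only assumed to be log-concave.

\appendix

\section{Proof of the approximation lemma}\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Write $\mathsf m_q(\rho):=\int|x|^q\dd\rho(x)$. We use two properties of the energy.
\begin{enumerate}
    \item[(a)] For every $\delta>0$, we have $\cE\ge-\delta\,\mathsf m_q-C_\delta$.
    \item[(b)] Suppose that $\rho_n\to\rho$ weakly, that $\mathsf m_q(\rho_n)$ and $\cE(\rho_n)$ are bounded, and that the $\rho_n$ are uniformly bounded if $m<1$. Then, $\rho$ has a density and $\cE(\rho)\le\liminf_n\cE(\rho_n)$.
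\end{enumerate}
For $m>1$, both are immediate. For the entropy, let $\nu$ be the probability density proportional to $\exp(-|x|^{1/2})$. Up to a constant, $\cE(\rho)=\KL{\rho}{\nu}+\int V\dd\rho-\int|x|^{1/2}\dd\rho$. The first two terms are non-negative and weakly lower semicontinuous, and the third is weakly continuous when $\mathsf m_1$ is bounded. This gives (a) and (b). For $m<1$, H\"older's inequality gives
\[
    \int_E\rho^m\le\bigl(1+\mathsf m_p(\rho)\bigr)^m\,\Bigl(\int_E(1+|x|^p)^{-m/(1-m)}\dd x\Bigr)^{1-m}\,.
\]
The last integral converges for $E=\R^d$, because $pm/(1-m)>d$. This proves (a), and shows that the tails of $\int\rho_n^m$ are uniformly small. On a ball, $-\int\rho^m$ is convex and continuous on the non-negative functions in $L^2$, hence weakly lower semicontinuous. This proves (b).

We now prove the first part. Since $h_n\ge h_1$, we have $\cT_{h_n}(\cdot,Q)\ge c\,\mathsf m_q-C$. By (a) and $F(Q)<\infty$, the infimum of $F$ is finite, and $\mathsf m_q(\rho_n)$ and $\cE(\rho_n)$ are bounded. Let $\pi_n\in\Pi(\rho_n,Q)$ be optimal for $h_n$. Every subsequence has a further subsequence along which $\pi_n$ converges weakly to some $\pi\in\Pi(\rho,Q)$. For each fixed $k$, lower semicontinuity of $h_k$ and (b) give
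\[
    \int h_k(x-y)\dd\pi(x,y)+\cE(\rho)\le\inf F\,.
\]
Letting $k\to\infty$ shows that $\rho$ minimizes $F$. The minimizer is unique, because $\cT_h(\cdot,Q)$ is convex and $\cE$ is strictly convex. Hence the whole sequence converges.

For the second part, gluing couplings and using the Lipschitz property of $h$ or of $N$ gives
\[
    \sup_\rho\,\bigl|\cT_h(\rho,Q_n)^{1/q}-\cT_h(\rho,Q)^{1/q}\bigr|\le C\,W_q(Q_n,Q)\to0\,.
\]
It follows that $\limsup_n\{\cT_h(\rho_n,Q_n)+\cE(\rho_n)\}\le\inf F$. By (a), $\cT_h(\rho_n,Q_n)$ is bounded, so $\cT_h(\rho_n,Q)-\cT_h(\rho_n,Q_n)\to0$. The first part now applies with $h_n=h$.
\end{proof}

\section{Proof of the optimality conditions}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $\Phi(t):=\inf_{r\ge0}\{tr+\sigma r^m/m\}$, which is concave, non-decreasing, and non-positive. If $m>1$, then $\Phi(t)=-\frac{m-1}m\,(-t)_+^{m/(m-1)}$. If $m<1$, then $\Phi(t)=-\frac{1-m}m\,t^{m/(m-1)}$ for $t>0$, and $\Phi(t)=-\infty$ otherwise. For an upper semicontinuous $g:K\to[-\infty,\infty)$ which is not identically $-\infty$, let $g^h$ denote the right side of~\eqref{eq:f}, and put
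\[
    \mathcal D(g):=\int g\dd Q+\int\Phi(g^h(x))\dd x\,.
\]
We have $\mathcal D(-1)>-\infty$; for $m<1$, this uses $pm/(1-m)>d$.

\textbf{Existence of a maximizer.}
If $g$ attains its maximum $b$ at $y_0$, then
\begin{align}\label{eq:sandwich}
    \min_{y\in K}h(x-y)-b\le g^h(x)\le h(x-y_0)-b\,.
\end{align}
Thus $\mathcal D(g)\le b+\int\Phi(h-b)$. If $m>1$, the right side is $b-c\,b_+^{m/(m-1)+d/p}$ by scaling. If $m<1$, it is at most $b$, and it equals $-\infty$ unless $b<0$. In both cases, $\max g_n$ is bounded along a maximizing sequence $(g_n)$.

The functions $g_n^h$ are then locally bounded and locally Lipschitz, uniformly in $n$. A subsequence converges locally uniformly to some $f_\infty$. Let $g(y):=\inf_x\{h(x-y)-f_\infty(x)\}$ for $y\in K$. This function is upper semicontinuous, $g\ge\limsup_ng_n$, and $g^h\ge f_\infty$. By Fatou's lemma, applied to both terms, $g$ maximizes $\mathcal D$. In particular, $g\in L^1(Q)$, and $\max g<0$ if $m<1$.

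\textbf{The first variation.}
Let $f:=g^h$ and $\rho:=\Phi'(f)$, which is the function in the statement. By~\eqref{eq:sandwich}, for small $\delta>0$ the function $\Phi'(f-\delta)\ge\rho$ is bounded. It has compact support if $m>1$, and it is $O(|x|^{-p/(1-m)})$ if $m<1$. In both cases, it is integrable against $1+|x|^p$.

At a point $x$ where $f$ is differentiable, every minimizer $y$ in~\eqref{eq:f} satisfies $\nabla h(x-y)=\nabla f(x)$. So there is only one, $T(x)$. Let $\chi\in C(K)$, and let $y_t$ be a minimizer at $x$ for $g+t\chi$. Then,
\[
    -t\,\chi(y_t)\le(g+t\chi)^h(x)-f(x)\le-t\,\chi(T(x))\,,
\]
and $y_t\to T(x)$ as $t\to0$, by compactness and semicontinuity. By dominated convergence,
\[
    0=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathcal D(g+t\chi)=\int\chi\dd Q-\int(\chi\circ T)\,\rho\,.
\]
Hence $\rho$ is a probability density and $T_\sharp\rho=Q$.

Finally, every probability density $\rho'$ with finite $p$-th moment satisfies
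\[
    \cT_h(\rho',Q)+\frac\sigma m\int(\rho')^m\ge\int g\dd Q+\int\Bigl(f\rho'+\frac\sigma m\,(\rho')^m\Bigr)\ge\mathcal D(g)\,.
\]
Both inequalities are equalities for $\rho'=\rho$, and the second is strict otherwise. Therefore, $\rho$ is the unique solution of the JKO step.
\end{proof}

\end{document}
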